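\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,float,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.}\ }{\hspace*{\fill}$\square$\par\vskip 3mm}
\floatstyle{ruled}
\newfloat{algo}{htbp}{lop}
\floatname{algo}{Algorithm}
\newcommand{\CONGEST}{\ensuremath{\mathcal{CONGEST}}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}

\title{Super-Fast Distributed MST on Diameter-2 Networks\\ with a Node of Nearly Linear Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \CONGEST{} model, a \textit{minimum spanning tree} (MST) can be computed in $O(1)$ rounds on a clique, while some networks of diameter 3 require polynomially many rounds. For diameter 2, Lotker, Patt-Shamir and Peleg gave an $O(\log n)$-round algorithm in 2001. We present a randomized algorithm that, with high probability, computes the MST of any $n$-node network of diameter 2 and maximum degree $\Delta$ in $O(\log(n/\Delta)+(\log\log n)^2)$ rounds. Thus a single node of degree $n^{1-o(1)}$ makes the problem sub-logarithmic. Assuming the 1-vs-2 cycles conjecture, the exponent cannot be lowered: for every constant $\delta\in[1/2,1)$, diameter-2 networks with $\Delta=\Theta(n^\delta)$ require $\Omega(\log n)$ rounds. For comparison-based algorithms we also prove an unconditional lower bound of $\Omega(\log\log n/\log\log\log n)$ rounds, which holds even if one node is adjacent to all others. Our algorithm, which is not comparison-based, rests on two techniques. (i) To collect a large random sample of edges at one node, we slide the ends of each sampled edge along random lighter edges. (ii) To discard the edges that the sample makes redundant, we let each node reconstruct most of an $O(\log^2 n)$-bit label from short coded pieces held by its neighbors.
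\end{abstract}

\section{Introduction}

Which low-diameter networks admit sub-logarithmic, or ``super-fast,'' algorithms when bandwidth is limited? Hegeman and Pemmaraju \cite{HP} showed that a super-fast algorithm for metric facility location survives the move from the clique to one particular network of diameter 2, the complete bipartite graph. Their leading example for the general question was the \textit{minimum spanning tree} (MST) problem, for which they noted the absence of lower bounds at diameters 1 and 2.

The complexity of MST is now well understood at every constant diameter other than 2. On the clique, the $O(\log\log n)$ bound of Lotker et al.~\cite{LPPP} was improved in \cite{HPPSS,GP} and reached $O(1)$ in the work of Jurdzi\'nski and Nowicki \cite{JN} and Nowicki \cite{Nowicki}. For constant diameter $D\ge3$ the complexity is $n^{(D-2)/(2D-2)}$ up to polylogarithmic factors \cite{LPP,DasSarma,Kitamura,KP}. For diameter 2, Lotker, Patt-Shamir and Peleg \cite{LPP} gave a deterministic $O(\log n)$-round algorithm. We know of no published improvement, even for the class of networks in which some node is adjacent to all others, and of no super-constant lower bound.

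We work in the \CONGEST{} model. The network is a simple graph $G=(V,E)$ with $n$ nodes and maximum degree $\Delta$. Identifiers and edge weights have $O(\log n)$ bits, and each node initially knows the weights of its own edges. In each synchronous round, a node may send a message of $O(\log n)$ bits (a \textit{word}) to each neighbor. At the end, each node must know which of its edges belong to the MST. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-c}$ for any prescribed constant $c$. We prove the following.

\begin{itemize}
\item On every network of diameter at most 2, the MST can be computed w.h.p.\ in
\[O\big(\log(n/\Delta)+(\log\log n)^2\big)\]
rounds (Theorem \ref{thm:main}). This is $o(\log n)$ if $\Delta=n^{1-o(1)}$, and $O((\log\log n)^2)$ if $\Delta\ge n/\mathrm{polylog}\,n$.
\item If the 1-vs-2 cycles conjecture of massively parallel computation (MPC) holds, then diameter-2 networks with $\Delta=\Theta(n^\delta)$ require $\Omega(\log n)$ rounds, for every constant $\delta\in[1/2,1)$ (Theorem \ref{thm:cond}). Diameter 2 forces $\Delta\ge\sqrt{n-1}$, so this covers all exponents below 1. Under the conjecture, the worst-case complexity at diameter 2 is therefore $\Theta(\log n)$.
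\item Unconditionally, comparison-based algorithms need $\Omega(\log\log n/\log\log\log n)$ rounds on some networks with $\Delta=n-1$ (Theorem \ref{thm:comp}). On the clique, such algorithms need only $O(1)$ rounds.
\end{itemize}

The first result also applies to a graph of arbitrary diameter whose nodes can each exchange one word per round with a coordinator. Treating the coordinator as a node with very heavy edges gives a minimum spanning forest in $O((\log\log n)^2)$ rounds w.h.p.

\subsection{Overview of Technical Contributions}

\textbf{Sampling and filtering.} We follow the scheme of Karger, Klein and Tarjan \cite{KKT}. A node of maximum degree, the \textit{hub}, collects a random sample of the edges. Every edge that closes a cycle with lighter sampled edges is discarded, and the rest are sampled at a higher rate. The closest use of this scheme is by Fischer, Horowitz and Oshman \cite{FHO}, who showed that adding one machine of near-linear memory to MPC gives a doubly-logarithmic MST algorithm.

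\textbf{Challenges at diameter 2.} In MPC, as on the clique, the entire edge set can be sorted and redistributed in $O(1)$ rounds. A diameter-2 network need not allow this. It may consist of a hub attached to a graph of large girth and large degree, and only $O(n)$ words per round can pass through the hub. If we collect $O(1)$ edges per node in each iteration, the usual analysis reduces the local density by only a constant factor, which leads to $\Theta(\log n)$ iterations. Filtering is also difficult. The standard method gives each node a label of $\Theta(\log^2n)$ bits \cite{KKKP,FHO}, and such a label takes $\Theta(\log n)$ rounds to cross an edge. We use one technique for each difficulty.

\begin{itemize}
\item \textbf{Random sliding.} Suppose that the $k$ lightest edges at every node have been dealt with. An end of any remaining edge can then be moved along one of these $k$ edges without changing its role in the MST. We show that moving both ends at random divides a suitable measure of density by $\Omega(k)$. This lets us raise the sampling rate by a factor of $\sqrt k$ per iteration, and so replace $k$ by $k^2$ quickly.
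\item \textbf{Sharing labels among neighbors.} A label has $O(\log n)$ entries. If a node shares an entry with many neighbors, it can interpolate that entry from one short symbol per neighbor. All but one of the remaining entries concern only $O(\log n/\log\log n)$ of its edges. The node tests these edges by fingerprinting, without learning the entries.
\end{itemize}

We also borrow several tools: the depth-two communication trees of \cite{LPP}, the reconstruction of sparse graphs from power sums \cite{Becker}, nearest-common-ancestor labels \cite{AGKR}, the fingerprinting protocol for comparing two numbers \cite{KN}, and the counting argument used in graph shattering \cite{BEPS}. Exploiting large degrees for contraction, and splitting nodes of large degree, both appear in clique algorithms \cite{JN,Nowicki}.

Section \ref{sec:red} reduces MST to a task that we call settling the edges. Sections \ref{sec:del} and \ref{sec:fil} develop the subroutines for collecting and filtering, and Sections \ref{sec:low} and \ref{sec:high} use them to settle all edges. Section \ref{sec:lb} proves the lower bounds.

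\section{Reduction to Settling Edges}\label{sec:red}

Logarithms are to base 2. Put $\ell=\lceil\log n\rceil$ and $K=\lceil n/\Delta\rceil$, so that $n/K\le\Delta$. We assume that $n$ is sufficiently large. We also assume $K\le n^{1/10}$, since otherwise the $O(\log n)$-round algorithm of \cite{LPP} meets our bound. Appending the identifiers of its endpoints to each weight $w(e)$ makes the weights distinct, and lets the weight identify the edge.

We use two standard facts. First, let $X$ be a sum of independent indicator variables. If $\Ex X\ge m$, then $\Prb(X\le m/2)\le e^{-m/8}$. If $\Ex X\le m$, then
\begin{equation}\label{eq:tail}
\Prb(X\ge x)\le (em/x)^x,\quad\text{which is at most $2^{-x}$ when $x\ge6m$.}
\end{equation}
Second, a graph with $M$ vertices and maximum degree $D\ge1$ has at most $MD^{2s}$ connected vertex sets of size $s$, because each is traced by a walk of length $2s-2$.

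\subsection{Algorithm}

An edge set $B$ \textit{settles} an edge $e=\{u,v\}$ if $B$ contains a $u$--$v$ path all of whose edges have weight at most $w(e)$. Settling is transitive: if $B$ settles every edge of $B'$ and $B'$ settles $e$, then $B$ settles $e$.

The algorithm first partitions $V$ into \textit{fragments}, which are subtrees of the MST. The fragments then stay fixed, and we append the fragment numbers of its endpoints to each weight. From that point on, $B$ denotes the fragment edges together with all edges that the hub has received. An edge is \textit{settled} if the current $B$ settles it.

Each node orders its edges by increasing weight. The \textit{rank} of an edge is the smaller of its two positions in these orders. Its \textit{owner} is an endpoint at which this position is attained, with ties broken by identifier. A node owns at most $k$ edges of rank at most $k$.

\begin{algo}
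\textbf{Input:} A weighted network of diameter at most 2\\
\textbf{Output:} Its MST
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Elect a node of maximum degree as the hub.
\item Build $N\le n/(K^2\ell^{13})$ fragments, numbered $1,\dots,N$.
\item Call \textsc{SettleLow} to settle all edges of rank at most $\ell^8$.
\item For $k=\ell^8,\ell^{16},\ell^{32},\dots$, while $k<n$, call \textsc{SettleHigh}$(k)$ to settle all edges of rank at most $k^2$.
\item The hub computes the MST of $B$ with the fragments contracted, and announces its edges.
\end{enumerate}
\caption{\textsc{HubMST}}\label{alg:main}
\end{algo}

\subsection{Analysis}

We begin with the communication primitives that every diameter-2 network supports.

\begin{lemma}\label{lem:group}
Suppose that each node names at most one node as its target. In $O(1)$ rounds, the following can be done for all targets $z$ simultaneously.
(a) The node $z$ learns the sum or the minimum of one-word values held by the nodes that named it.
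(b) It sends the same word to all of these nodes.
(c) If each such node $u$ holds a one-word integer $a_u\ge0$, these nodes receive intervals of lengths $a_u$ that partition $\{1,\dots,\sum a_u\}$.
\end{lemma}
\begin{proof}
Each node $u$ announces its target $z$ to its neighbors. From their replies it picks a relay that lies in the closed neighborhoods of both $u$ and $z$. This defines a tree of depth at most two for each target. A directed edge $(x,y)$ is used at most twice: once if $y$ is the relay of $x$, and once if $x$ is a relay for the target $y$. Each task takes one upward and one downward pass over these trees.
\end{proof}

Two rounds of flooding elect the hub. Using Lemma \ref{lem:group}, the nodes then learn $n$ and rename themselves $1,\dots,n$ so that the neighbors of the hub are $1,\dots,\Delta$. By part (b), if each node stores $O(1)$ words, then every node can read the words of one node of its choice in $O(1)$ rounds.

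We say that a family of pairs of nodes has \textit{channels} if all the pairs can exchange a word simultaneously in $O(1)$ rounds. Any $O(\Delta)$ requests, $O(1)$ per node, can be given channels to the hub. To do so, number the requests and serve them in $O(1)$ batches of size at most $\Delta$, with the $j$th request of a batch going through node $j$.

\begin{lemma}\label{lem:frag}
Step 2 can be completed w.h.p.\ in $O(\log K+\log\ell)$ rounds.
\end{lemma}
\begin{proof}
Start from singletons. Each fragment has a leader known to its members. In a phase with $N'$ fragments, each fragment finds its lightest outgoing edge, which is an MST edge, and points to the fragment at the other end.

If at least half of the fragments have nothing pointing to them, each of these joins the fragment to which it points. Otherwise, each fragment that is pointed to selects one fragment pointing to it. This gives at least $N'/2$ pairs, and every fragment is in at most two of them. Each fragment tosses a coin, and a selected fragment joins its selector if it has tails and the selector has heads. At least $N'/6$ of the pairs are mutually disjoint, and each of these merges independently with probability $1/4$. Since $N'>n/(K^2\ell^{13})\ge\sqrt n$, w.h.p.\ at least $N'/48$ merges occur.

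In both cases, no fragment both joins and is joined, so a phase takes $O(1)$ rounds by Lemma \ref{lem:group}. After $O(\log(K\ell))$ phases the required bound on $N$ holds.
\end{proof}

The hub cannot talk to all $n$ nodes at once. The next lemma provides substitutes for it.

\begin{lemma}\label{lem:server}
Suppose that the hub holds a record of $O(\ell)$ words for each fragment. In $O(1)$ rounds, w.h.p., every node obtains a channel to a node, called its \emph{server}, that knows the record of its fragment.
\end{lemma}
\begin{proof}
We first find a dominating set of size at most $6\ell^2\sqrt n$. If some node has degree at most $\sqrt n$, elect one such node. Its closed neighborhood dominates $G$, because the diameter is at most 2. Otherwise, take each node independently with probability $\ell^2/\sqrt n$, which succeeds w.h.p.

Each node attaches itself to a dominator in its closed neighborhood. Each dominator divides its attached nodes into blocks of exactly $\ell$ members and ignores the remainder. There are $M\ge n/(2\ell)$ blocks. Number their members consecutively, block by block, and store the name of the $j$th member at node $j$.

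By Lemma \ref{lem:group}(c), assign $\lceil|C|/\ell\rceil$ consecutive blocks, modulo $M$, to each fragment $C$. The total demand is at most $n/\ell+N\le4M$, so each block is assigned at most four times. Pair the $i$th node of $C$ with the $i$th member of the blocks of $C$. The dominator of that member is the server, and the channel passes through the member. In particular, each dominator learns which fragments its blocks serve.

Finally, the hub cuts each record into $\ell$ pieces and stores one piece at each of the nodes $1,\dots,N\ell$. These are its neighbors, since $N\ell\le\Delta$. The $i$th member of a block serving $C$ reads the $i$th piece of the record of $C$ and passes it to its dominator.
\end{proof}

\begin{lemma}\label{lem:help}
Suppose that each node draws arcs to at most $d$ distinct neighbors. Let each node divide its incoming arcs into \emph{bundles} of exactly $dm\ell^2$ arcs and a smaller remainder, where $m\ge1$. In one round, w.h.p., each bundle obtains $m$ \emph{helpers} among the tails of its arcs, and no node helps two bundles.
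\end{lemma}
\begin{proof}
Each node picks $j\in\{1,\dots,d\}$ uniformly and volunteers along its $j$th arc, if there is one. The number of volunteers of a bundle is binomial with mean $m\ell^2$. It is smaller than $m$ with probability at most $e^{-\ell^2/8}$.
\end{proof}

The next two lemmas concern settling. The second is a form of the sampling lemma of \cite{KKT}, proved by a union bound in the manner of Clarkson \cite{Clarkson}.

\begin{lemma}\label{lem:contract}
Let $B'$ contain all fragment edges. Then $B'$ settles $e$ if and only if, after the fragments are contracted, the ends of $e$ coincide or are joined by a path of edges of $B'$ of weight at most $w(e)$.
\end{lemma}
\begin{proof}
The condition is clearly necessary. Conversely, use fragment edges to expand such a path into a simple path $P\subseteq B'$ between the ends of $e$. Either $P$ is $e$ itself, or $P+e$ is a cycle. The heaviest edge of this cycle is not in the MST, so it is not a fragment edge. It must therefore be $e$.
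\end{proof}

\begin{lemma}\label{lem:sample}
Fix $B$ and an edge set $A$, and let $H$ contain each edge of $A$ independently with probability $q$. Let $\mathcal T$ be a family of edge sets such that every $A'\subseteq A$ contains some $T\in\mathcal T$ for which $B\cup T$ settles $A'$. Then, for every $M>0$,
\[\Prb\big(B\cup H\text{ leaves more than $M/q$ edges of $A$ unsettled}\big)\le|\mathcal T|\,e^{-M}.\]
In particular, w.h.p.\ it leaves at most $N\ell^2/q$ edges of $A$ unsettled.
\end{lemma}
\begin{proof}
Let $U(T)$ be the set of edges of $A$ that $B\cup T$ does not settle. Consider the set $T$ given by the hypothesis for $A'=H$. Then $U(T)$ is disjoint from $H$, and it contains every edge of $A$ that $B\cup H$ does not settle. For a fixed $T$ with $|U(T)|>M/q$, the set $U(T)$ is disjoint from $H$ with probability at most $e^{-M}$. A union bound gives the first claim.

For the second, Lemma \ref{lem:contract} lets us take $T$ to be the minimum spanning forest of $A'$ with the fragments contracted. It has fewer than $N$ edges, so $|\mathcal T|\le n^{2N}$. Take $M=N\ell^2$.
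\end{proof}

\begin{theorem}\label{thm:red}
If all edges are settled after Step 4, then Algorithm \ref{alg:main} outputs the MST. Steps 1, 2 and 5 take $O(\log K+\log\ell)$ rounds w.h.p.
\end{theorem}
\begin{proof}
The ends of an MST edge are not joined by a path of lighter edges, so a settled MST edge belongs to $B$. The hub therefore finds all MST edges between fragments. It roots the resulting tree and stores the parent edge of fragment $j$ at node $j$. The members of fragment $j$ read this edge, and the one incident to it informs the other endpoint. This takes $O(1)$ rounds, and Lemma \ref{lem:frag} covers Step 2.
\end{proof}

\section{Delivering Edges to the Hub}\label{sec:del}

A node may be incident to far more sampled edges than it can send to the hub. We therefore assign the ends of edges to auxiliary objects, called cells, and send one short summary per cell.

\subsection{Algorithm}

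A \textit{cell} has a one-word name, a \textit{host} node, and a \textit{proxy}, which is the host or a neighbor of the host. A node may host many cells, but it is the proxy of only $O(1)$ cells.

A \textit{placement} of an edge set $H$ assigns a cell to each end $(e,u)$, where $e\in H$ and $u\in e$. The node $u$ knows this cell, and two conditions must hold.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(P1)] The host of the cell is either $u$, or a neighbor $y$ such that $\{u,y\}$ is settled and lighter than $e$.
\item[(P2)] For each neighbor $y$, the node $u$ uses at most one cell hosted at $y$.
\end{itemize}
The \textit{cell graph} is the multigraph in which each $e\in H$, with its weight, joins the cells of its two ends. Loops are omitted. Fix
\[\mu=\lceil48\ln\ell\rceil,\qquad t=24\mu .\]
The \textit{core} of the cell graph is its largest subgraph of minimum degree greater than $t$.

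The \textit{code} of an edge is a positive one-word integer that lists its weight and its two cells. Let $P$ be a one-word prime larger than $t$ and than all codes.

\begin{algo}
\textbf{Input:} An edge set $H$ with a placement\\
\textbf{Assumption:} $|H|=O(\Delta)$, and each component of the core has at most $\ell^2$ cells\\
\textbf{Output:} The hub receives enough edges to settle $H$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Each non-isolated cell sends the hub its degree and the sums $\sum\mathrm{code}(e)^j\bmod P$, for $j=1,\dots,t$, over its incident edges.
\item While some cell has between 1 and $t$ undecoded edges, the hub decodes them and subtracts them from the summaries of both their cells.
\item The hub tells each non-isolated cell whether it is in the core. Each core cell starts as its own part.
\item Repeat $\lceil2\log\ell\rceil$ times: each core cell reports its lightest core edge that leaves its part; the hub merges parts along these edges and returns the new part names.
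\end{enumerate}
\caption{\textsc{Deliver}}\label{alg:del}
\end{algo}

\subsection{Analysis}

\begin{lemma}\label{lem:cell}
If $T$ is the minimum spanning forest of the cell graph of a placement of $H$, then $B\cup T$ settles $H$.
\end{lemma}
\begin{proof}
Let $e\in H$. Its two cells coincide or are joined by a path of edges $f\in T$ with $w(f)\le w(e)$. By (P1), the hosts of the two cells of each such $f$ are joined in $G$ by $f$ and at most two lighter settled edges. Likewise, each endpoint of $e$ is the host of its cell or is joined to that host by a lighter settled edge. Concatenate these walks and use transitivity.
\end{proof}

\begin{theorem}\label{thm:del}
If $|H|=O(\Delta)$ and each component of the core has at most $\ell^2$ cells, then \textsc{Deliver} settles $H$ in $O(\log\ell)$ rounds.
\end{theorem}
\begin{proof}
There are $O(\Delta)$ non-isolated cells, so their proxies can be given channels to the hub. One sum or minimum per cell then reaches the hub in $O(1)$ rounds. Each node combines its contributions to a cell and sends the result to the host, which by (P2) takes one message per edge. The host combines what it receives and forwards the result through the proxy. In the opposite direction, one word per cell reaches all nodes that use the cell, and the endpoints of each edge of $H$ can then exchange these words. Thus Step 1 takes $O(t)$ rounds, and Steps 3 and 4 take $O(\log\ell)$ rounds.

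By Newton's identities, a set of $d\le t$ codes is determined by its first $d$ power sums modulo $P$. Hence Step 2 can be carried out, as in \cite{Becker}, and it decodes exactly the edges outside the core. Each repetition in Step 4 reveals the lightest outgoing edge of every part that has one. The hub merges along these lightest edges only, so the repetition is a phase of Bor\r{u}vka's algorithm on the core. The number of parts in each unfinished component at least halves, and the hub obtains the minimum spanning forest of the core.

The hub now holds the minimum spanning forest of the whole cell graph, and Lemma \ref{lem:cell} applies.
\end{proof}

\section{Recognizing Settled Edges}\label{sec:fil}

\subsection{Algorithm}

\paragraph{The merge tree.} The hub builds a binary tree whose leaves are the fragments. It scans its received edges in increasing order of weight. Whenever an edge joins two different trees, it puts them under a new root labelled with the weight of that edge. It joins any trees that remain under roots labelled with a number larger than all weights. We regard weights and labels as strings of $\lambda=O(\ell)$ bits.

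For nodes $u,v$ in different fragments, let $W(u,v)$ be the label of the nearest common ancestor of their fragments. By Lemma \ref{lem:contract}, an edge $e=\{u,v\}$ is settled exactly when it lies inside a fragment or $W(u,v)\le w(e)$.

\paragraph{Addresses and entries.} We use the construction of \cite{AGKR}. At each internal vertex, the child with more leaves is heavy and the other is light, with ties broken by a fixed rule. The edges to heavy children divide the tree into paths. The \textit{exits} of such a path are the light children hanging from it, from top to bottom, followed by its final leaf.

Suppose that the exits of a path have $s_1,s_2,\dots$ leaves, with sum $s$. The Gilbert--Moore code \cite{GM} gives them prefix-free binary codewords, in increasing lexicographic order, of lengths at most $\log(s/s_j)+2$. The \textit{address} of a node is the sequence of codewords of the exits taken from the root to its fragment. It has at most $1+\log N\le\ell$ codewords. Their lengths telescope to $O(\ell)$, so an address is one word.

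If the $i$th exit of $u$ is a light child, let the \textit{entry} $W_i(u)$ be the label of its parent. For all other $i\le\ell$, let $W_i(u)=0$. The record of a fragment consists of its address and its $\ell$ entries.

Let $\com(u,x)$ be the number of leading codewords common to the addresses of $u$ and $x$, or $\ell$ if they are in the same fragment. For an edge $\{u,x\}$ between different fragments, put $i=\com(u,x)+1$. We say that the endpoint with the smaller $i$th codeword \textit{tests} the edge \textit{with index $i$}. The following hold.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(L1)] $W_i(u)=W_i(x)$ for all $i\le\com(u,x)$.
\item[(L2)] If $u$ tests $\{u,x\}$ with index $i$, then $W(u,x)=W_i(u)$.
\item[(L3)] If $u$ tests some edge with index $i$ and $\com(u,x)<i$, then $W(u,x)\ge W_i(u)$.
\end{itemize}
Property (L1) is immediate. In (L2), both nodes reach the same path and $u$ takes the earlier exit, whose parent is the nearest common ancestor. In (L3), $x$ lies outside the subtree of the $i$th exit of $u$, and labels do not decrease toward the root.

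\paragraph{Coding and fingerprints.} Let $R=2\lceil C\ell/\log\ell\rceil$ for a large constant $C$; note that $R\le\ell$. Let $Q$ be a prime in $[\ell^3,2\ell^3]$. Since $Q^{R/2}\ge2^\lambda$, we may view each entry as a polynomial of degree less than $R/2$ over $\mathbb F_Q$.

A \textit{fingerprint} of a $b$-bit string over a prime field $\mathbb F$ is a random point of $\mathbb F$, together with the value at that point of the polynomial whose coefficients are the bits. A different $b$-bit string matches it with probability at most $b/|\mathbb F|$. \textit{Short} fingerprints use $|\mathbb F|=\Theta(\ell^{33})$, and \textit{long} fingerprints use $|\mathbb F|=\Theta(n^C)$.

\begin{algo}
\textbf{Input:} The edges received by the hub so far\\
\textbf{Output:} Each edge is marked settled, unsettled or undecided
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The records are distributed to the servers. Each node obtains its address and sends it to its neighbors. Edges inside fragments are marked settled.
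\item Each node $x$ picks a random $a_x\in\mathbb F_Q$ and obtains from its server the values of all its entries at $a_x$. It sends $a_x$ and these values to its neighbors.
\item Let $i_u$ be the least $i\ge1$ such that fewer than $R$ neighbors $x$ of $u$ have $\com(u,x)\ge i$. The node $u$ interpolates $W_i(u)$ for $i<i_u$, and fetches $W_{i_u}(u)$ from its server if $i_u\le\ell$. It decides the edges that it tests with index at most $i_u$.
\item Let $Z_u$ be the set of other edges that $u$ tests. The node $u$ sends their indices to its server. For all $e\in Z_u$ in parallel, the two run a binary search for the longest common prefix of $w(e)$ and the relevant entry, using short fingerprints chosen by $u$.
\item They check the concatenation of the claimed common prefixes with a long fingerprint chosen by $u$. If the check passes, $u$ decides $Z_u$. Otherwise $u$ is \textit{unlucky}, and $Z_u$ stays undecided.
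\item Each tester reports its results to the other endpoints.
\end{enumerate}
\caption{\textsc{Filter}}\label{alg:fil}
\end{algo}

\subsection{Analysis}

\begin{lemma}\label{lem:Z}
The sets $Z_u$ are pairwise disjoint, do not depend on the random choices of \textsc{Filter}, and satisfy $|Z_u|<R\le\ell$. If $e\in Z_u$ is heavier than $\ell$ settled edges incident to $u$, then $e$ is settled.
\end{lemma}
\begin{proof}
Each edge has at most one tester, and the sets $Z_u$ are defined by the addresses alone. An edge of $Z_u$ has an index $i>i_u$, so it leads to a neighbor $x$ with $\com(u,x)\ge i_u$. There are fewer than $R$ such neighbors.

For the last claim, it follows that one of the $\ell$ lighter settled edges leads to a neighbor $x$ with $\com(u,x)<i_u<i$, where $i$ is the index of $e$. By (L3), $W_i(u)\le W(u,x)\le w(\{u,x\})<w(e)$. By (L2), $e$ is settled.
\end{proof}

\begin{theorem}\label{thm:fil}
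\textsc{Filter} takes $O(\log\ell)$ rounds, and w.h.p.\ all its decisions are correct and only the sets $Z_u$ of unlucky nodes remain undecided. Nodes are unlucky independently, each with probability at most $\ell^{-30}$.
\end{theorem}
\begin{proof}
Step 2 sends $O(\ell\log\ell)$ bits over each channel and edge, which takes $O(\log\ell)$ rounds. Step 4 consists of $O(\log\ell)$ exchanges of $O(R\log\ell)=O(\ell)$ bits. The other steps take $O(1)$ rounds, by Lemma \ref{lem:server}.

Let $i<i_u$. By (L1), at least $R$ neighbors of $u$ send it a value of the polynomial $W_i(u)$. Fix $R$ of them. If they chose fewer than $R/2$ distinct points, then at least $R/2$ of the choices repeated an earlier one. This has probability at most
\[2^R(R/Q)^{R/2}\le\ell^{-R/2}\le n^{-C}.\]
So w.h.p.\ all interpolations succeed, and by (L2) the decisions of Step 3 are correct.

A fingerprint never declares equal strings to be different. Hence, if the prefix claimed by a binary search is in fact common, then it is the longest common prefix. In that case either the two strings are equal, or the next bit of $w(e)$ tells $u$ which is larger. If some claimed prefix is not common, Step 5 detects this w.h.p.

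Finally, $u$ can be unlucky only if one of its $O(R\log\ell)=O(\ell)$ short fingerprints fails. Each fails with probability $O(\ell^{-32})$. Whether $u$ is unlucky depends only on its own random choices.
\end{proof}

\section{Settling the Edges of Low Rank}\label{sec:low}

\subsection{Algorithm}

Let $E_0$ be the set of edges of rank at most $\ell^8$, each directed away from its owner. Apply Lemma \ref{lem:help} with $d=\ell^8$ and $m=1$. Each node hosts one cell for each of its bundles, with the helper of the bundle as proxy. It also hosts a cell of its own, with itself as proxy.

Place the head of each bundled edge in the cell of its bundle, and every other end in the node's own cell. All subsets of $E_0$ use this placement. Its cell graph $\Gamma$ has at most $2n$ cells and maximum degree at most $\ell^{10}+\ell^8\le D:=\ell^{11}$.

\begin{algo}
\textbf{Input:} The set $E_0$, placed as above\\
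\textbf{Output:} $E_0$ is settled\\[1mm]
Set $A:=E_0$. For $j=0,1,\dots,\lceil\log D\rceil$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Let $q_0=1/(KD)$, and $q_j=\min\{1,2^j/D\}$ for $j\ge1$. The owners put each edge of $A$ in $H$ independently with probability $q_j$. Call \textsc{Deliver}$(H)$.
\item Run \textsc{Filter} once if $j\ge1$, and $1+\lceil\log K/\log\ell\rceil$ times if $j=0$. Let $U$ be the set of edges of $A$ that are undecided in every run.
\item Call \textsc{Deliver}$(U)$. Keep in $A$ only the edges that were marked unsettled.
\end{enumerate}
\caption{\textsc{SettleLow}}\label{alg:low}
\end{algo}

\subsection{Analysis}

We must verify the assumptions of \textsc{Deliver}. Here and in Section \ref{sec:high}, we bound the probability that a given step is the first to fail, so earlier calls may be taken to have succeeded. The whole algorithm has $O(\log n)$ iterations, and a union bound covers all of them.

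\begin{lemma}\label{lem:lowsize}
W.h.p., $|H|\le6\Delta$ and $|U|\le6\Delta$ in every iteration.
\end{lemma}
\begin{proof}
In iteration 0 we have $\Ex|H|\le n\ell^8/(KD)\le\Delta$. A node is unlucky in all runs with probability at most $1/(K\ell)$, independently of the other nodes. By \eqref{eq:tail}, w.h.p.\ $|H|\le6\Delta$ and at most $6n/(K\ell)$ nodes are unlucky in all runs. Each of these contributes at most $\ell$ edges to $U$.

By Lemma \ref{lem:sample}, after iteration 0 we have $|A|\le N\ell^2KD\le n/K\le\Delta$ w.h.p. All later sets $H$ and $U$ are subsets of this set.
\end{proof}

\begin{lemma}\label{lem:lowcore}
W.h.p., in every iteration, each component of the core of $H$ has fewer than $\ell$ cells.
\end{lemma}
\begin{proof}
Fix a connected set $S$ of $s\ge\ell$ cells of $\Gamma$. Let $A_S$ and $H_S$ be the edges of $A$ and of $H$ with both ends in $S$. For $j\le1$ we have $\Ex|H_S|\le(Ds/2)(2/D)=s$.

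For $j\ge2$, apply Lemma \ref{lem:sample} to $A_S$ in iteration $j-1$, with $M=\mu s$. By Lemma \ref{lem:cell}, we may take $\mathcal T$ to be the forests of $\Gamma$ on $S$. A forest is specified by a choice of at most one parent edge per cell, so $|\mathcal T|\le(D+1)^s\le\ell^{12s}$. Thus, except with probability $\ell^{12s}e^{-\mu s}\le\ell^{-36s}$, iteration $j$ starts with $|A_S|\le\mu s/q_{j-1}$. In that case $\Ex|H_S|\le2\mu s$.

For every $j$, inequality \eqref{eq:tail} now gives
\[\Prb(|H_S|\ge12\mu s)\le\ell^{-36s}+2^{-12\mu s}\le2\ell^{-36s}.\]
There are at most $2n\ell^{22s}$ choices of $S$, and $\sum_{s\ge\ell}4n\ell^{-14s}=n^{-\omega(1)}$. The lemma follows, because a core component with $s$ cells is connected in $\Gamma$ and has more than $ts/2=12\mu s$ edges.
\end{proof}

\begin{lemma}\label{lem:lowU}
W.h.p., in every iteration, each component of the cell graph of $U$ has at most $\ell^2$ cells.
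\end{lemma}
\begin{proof}
Say that nodes $u$ and $u'$ conflict if an edge of $Z_u\cap E_0$ and an edge of $Z_{u'}\cap E_0$ share a cell. By Lemma \ref{lem:Z}, the conflict graph is fixed before \textsc{Filter} runs, and its maximum degree is at most $2\ell D=2\ell^{12}$. The probability that some connected set of $\ell$ nodes in it is entirely unlucky in the first run is at most
\[n(2\ell^{12})^{2\ell}\,\ell^{-30\ell}=n^{-\omega(1)}.\]
If there is no such set, each component of the cell graph of $U$ receives edges from fewer than $\ell$ nodes. It then has fewer than $\ell^2$ edges.
\end{proof}

\begin{theorem}\label{thm:low}
\textsc{SettleLow} settles $E_0$ w.h.p.\ in $O(\log K+\log^2\ell)$ rounds.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:lowsize}--\ref{lem:lowU} and Theorem \ref{thm:del}, every call to \textsc{Deliver} succeeds. So every edge that leaves $A$ is settled, and the last iteration settles the rest because it has $H=A$. Iteration 0 takes $O(\log K+\log\ell)$ rounds. Each of the other $O(\log\ell)$ iterations takes $O(\log\ell)$ rounds.
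\end{proof}

\section{Settling the Edges of High Rank}\label{sec:high}

\subsection{Algorithm}

Let $k\ge\ell^8$, and suppose that all edges of rank at most $k$ are settled. Let $A_0$ be the set of edges with rank in $(k,k^2]$. If $u$ is an endpoint of $e\in A_0$, then the $k$ lightest edges at $u$ are settled and lighter than $e$.

We give each end $(e,u)$ a \textit{list} of $k$ distinct cells. The natural choice is one cell across each of the $k$ lightest edges at $u$. To keep any cell from appearing in too many lists, we apply Lemma \ref{lem:help} twice.

\begin{itemize}
\item[(i)] Direct $A_0$ away from the owners, and take $d=k^2$ and $m=k$. For each of its bundles, a node hosts $k$ cells, whose proxies are the $k$ helpers. These cells form the list of the head of every edge in the bundle. At most $k^3\ell^2+k^2\le2k^3\ell^2$ ends at each node remain without a list.
\item[(ii)] Each endpoint $u$ of an edge of $A_0$ draws arcs along its $k$ lightest edges. Take $d=k$ and $m=1$. A node hosts one cell per bundle, with the helper as proxy, and one cell for the remainder, with itself as proxy. The $k$ cells that contain the arcs of $u$ form the list of every remaining end at $u$.
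\end{itemize}

This takes $O(1)$ rounds. Each node is the proxy of at most three cells, so there are at most $3n$ cells. Each cell lies in at most $k\ell^2\cdot2k^3\ell^2\le k^5$ lists. Any choice of one cell from each list satisfies (P1) and (P2).

\begin{algo}
\textbf{Input:} The set $A_0$ with its lists\\
\textbf{Assumption:} All edges of rank at most $k$ are settled, and $k\ge\ell^8$\\
\textbf{Output:} All edges of rank at most $k^2$ are settled\\[1mm]
Set $A:=A_0$ and $q:=1/(Kk^5)$. Repeat:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The owners put each edge of $A$ in $H$ independently with probability $q$.
\item Place each end of each edge of $H$, independently, in a uniformly random cell of its list.
\item Call \textsc{Deliver}$(H)$. If $q=1$, stop.
\item Run \textsc{Filter}, and keep in $A$ only the edges marked unsettled. Set $q:=\min\{1,q\sqrt k\}$.
\end{enumerate}
\caption{\textsc{SettleHigh}$(k)$}\label{alg:high}
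\end{algo}

\subsection{Analysis}

For $X\subseteq A_0$ and a set $Y$ of cells, let $X[Y]$ be the set of edges of $X$ both of whose lists meet $Y$. Call $X$ \textit{$a$-sparse} if $|X[Y]|\le a|Y|$ for every $Y$. This condition is much stronger than a bound on arboricity, since it must hold however the ends are placed. Sampling nevertheless maintains it. Put $a=6\sqrt k\,\ell^2$.

\begin{lemma}\label{lem:sparse}
W.h.p., $H$ is $a$-sparse in every iteration.
\end{lemma}
\begin{proof}
We first show that, after an iteration with rate $q$, the set $A$ is $(\ell^2/q)$-sparse w.h.p. Fix a nonempty set $Y$ of cells. Any $A'\subseteq A[Y]$ has a placement that uses only cells of $Y$. By Lemma \ref{lem:cell}, it contains a set $T$ of fewer than $|Y|$ edges such that $B\cup T$ settles $A'$. So Lemma \ref{lem:sample} applies to $A[Y]$, with $|\mathcal T|\le n^{2|Y|}$ and $M=\ell^2|Y|$. Summed over all $Y$, the failure probability is at most $\sum_{y\ge1}(3n^3e^{-\ell^2})^y=n^{-\omega(1)}$.

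In the following iteration, therefore, $\Ex|H[Y]|\le\sqrt k\,\ell^2|Y|$ for every $Y$. This also holds in the first iteration, because each cell lies in at most $k^5$ lists and so $A_0$ is $k^5$-sparse. By \eqref{eq:tail}, $|H[Y]|\ge a|Y|$ has probability at most $2^{-\ell^2|Y|}$. A union bound over $Y$ completes the proof.
\end{proof}

The next lemma is the reason for placing the ends at random.

\begin{lemma}\label{lem:slide}
Let $H$ be $a$-sparse and let $S$ be a set of cells. The expected number of edges of $H$ with both ends placed in $S$ is at most $3a|S|/k$.
\end{lemma}
\begin{proof}
For $e\in H$, let $\alpha_e$ and $\beta_e$ be the fractions of its two lists that lie in $S$. The expectation in question is $\sum_e\alpha_e\beta_e$.

Let $Y$ contain each cell of $S$ independently with probability $1/k$. The first list of $e$ meets $Y$ with probability
\[1-(1-1/k)^{\alpha_ek}\ge1-\exp(-\alpha_e)\ge0.6\,\alpha_e,\]
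and the second with probability at least $0.6\,\beta_e$. Both events are increasing in $Y$. By Harris's inequality \cite{Harris}, increasing events in a product space are nonnegatively correlated, so $\Prb(e\in H[Y])\ge\alpha_e\beta_e/3$. Hence
\[\sum_e\alpha_e\beta_e\le3\,\Ex|H[Y]|\le3a\,\Ex|Y|=3a|S|/k.\]
\end{proof}

\begin{lemma}\label{lem:highok}
W.h.p., in every iteration, $|H|\le6\Delta$ and each component of the core has fewer than $\ell$ cells.
\end{lemma}
\begin{proof}
In the first iteration $\Ex|H|\le nk^2/(Kk^5)\le\Delta$, and \eqref{eq:tail} applies. In later iterations we combine two bounds. Lemma \ref{lem:slide}, with $S$ the set of all cells, gives $|H|\le9an/k$. The last part of Lemma \ref{lem:sample}, applied to the previous iteration, gives $\Ex|H|\le\sqrt k\,\ell^2N$, so $|H|\le aN$ w.h.p. Taking the geometric mean,
\[|H|\le3a\sqrt{nN/k}=18\ell^2\sqrt{nN}\le n/K\le\Delta.\]

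Now fix an $a$-sparse $H$. Call two cells adjacent if they lie in the two lists of some edge of $A_0$. Each cell is adjacent to at most $k^6$ cells, so there are at most $3nk^{12s}$ connected sets $S$ of size $s$. For each of them, the number of edges placed inside $S$ is a sum of independent indicators. By Lemma \ref{lem:slide} and $\ell^2\le k^{1/4}$, its mean is at most $18sk^{-1/4}$. Since $18e<50$, inequality \eqref{eq:tail} shows that it reaches $50s$ with probability at most $k^{-12.5s}$.

Summed over all connected sets of size at least $\ell$, this is at most $\sum_{s\ge\ell}3nk^{-s/2}=n^{-\omega(1)}$. A core component with $s$ cells is connected and has more than $ts/2\ge50s$ edges, so w.h.p.\ $s<\ell$.
\end{proof}

\begin{theorem}\label{thm:main}
On every $n$-node network of diameter at most 2 and maximum degree $\Delta$, with weights of $O(\log n)$ bits, the MST can be computed w.h.p.\ in $O(\log(n/\Delta)+(\log\log n)^2)$ rounds of the \CONGEST{} model.
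\end{theorem}
\begin{proof}
Consider \textsc{SettleHigh}$(k)$. By Lemma \ref{lem:highok}, each call to \textsc{Deliver} succeeds. Every edge of $A_0$ is heavier than $k\ge\ell$ settled edges at each endpoint, so by Lemma \ref{lem:Z} any such edge that \textsc{Filter} leaves undecided is settled. Hence only settled edges leave $A$, and the last iteration settles the rest. By Theorem \ref{thm:low} and induction on $k$, all edges are settled after Step 4 of Algorithm \ref{alg:main}. Theorem \ref{thm:red} gives correctness.

\textsc{SettleHigh}$(k)$ performs $O(1+\log K/\log k)$ iterations of $O(\log\ell)$ rounds each. There are $O(\log\ell)$ values of $k$, and $\log k$ starts at $8\log\ell$ and doubles each time. Step 4 therefore takes
\[O\Big(\log\ell\cdot\sum_k\Big(1+\frac{\log K}{\log k}\Big)\Big)=O(\log^2\ell+\log K)\]
rounds. By Theorems \ref{thm:red} and \ref{thm:low}, the other steps obey the same bound.
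\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Networks of Degree $\Theta(n^\delta)$}

In the MPC model, the input is spread over polynomially many machines. In each round, a machine performs unrestricted local computation, and sends and receives at most as many words as fit in its memory. The \textit{1-vs-2 cycles conjecture} (see \cite{RVW,NS}) states the following. For every constant $\gamma<1$, machines with $O(m^\gamma)$ words of memory need $\Omega(\log m)$ rounds to distinguish, with probability $2/3$, one cycle on $m$ vertices from two cycles on $m/2$ vertices each.

The reduction below is short. It uses the familiar simulation of \CONGEST{} algorithms in MPC (see, e.g., \cite{BDH}).

\begin{theorem}\label{thm:cond}
Assume the 1-vs-2 cycles conjecture, and fix $\delta\in[1/2,1)$. Computing an MST with probability at least $2/3$ on diameter-2 networks of maximum degree $\Theta(n^\delta)$ requires $\Omega(\log n)$ rounds, even if all weights are 1 or 2.
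\end{theorem}
\begin{proof}
Take an instance on the vertices $1,\dots,m$, and give its edges weight 1. Divide the vertices by their numbers into $g=\lceil m^{1-\delta}\rceil$ groups of nearly equal size. For $1\le i,j\le g$, add a node $(i,j)$. Join it by edges of weight 2 to all vertices of groups $i$ and $j$, and to all other added nodes in row $i$ or column $j$.

The network has $n=m+g^2=\Theta(m)$ nodes and maximum degree $\Theta(m/g+g)=\Theta(n^\delta)$. Vertices in groups $i$ and $j$ are both adjacent to $(i,j)$. The node $(i,j)$ reaches $(i',j')$, and every vertex of group $i'$, within two steps through $(i',j)$. So the diameter is 2. An MST has $m-1$ edges of weight 1 if there is one cycle, and $m-2$ if there are two.

Suppose that an algorithm takes $T\le\log n$ rounds. Assign one machine to each node. The machine stores the node's edges and all messages that the node has sent or received, and it draws the node's next messages from their conditional distribution. This needs $O(n^\delta\log n)=O(m^{(1+\delta)/2})$ words. Distributing the input and counting the chosen edges of weight 1 take $O(1)$ rounds. The conjecture gives $T+O(1)=\Omega(\log m)$.
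\end{proof}

\subsection{Comparison-Based Algorithms}

In a \textit{comparison-based} algorithm, weights are indivisible tokens, initially held by the endpoints of their edges. A node may copy and forward the tokens that it holds, and compare any two of them. The execution depends on the weights only through the outcomes of these comparisons. A message carries at most $c$ tokens, for a constant integer $c\ge1$. For the lower bound we may allow a message to carry any number of ordinary bits as well, and we may let all nodes know the topology.

On the clique, such an algorithm can replace the weights by their positions in sorted order in $O(1)$ rounds, using Lenzen's sorting algorithm \cite{Lenzen}. It can then finish in $O(1)$ rounds by \cite{Nowicki}.

Let $h$ be a large even integer, and view $0,\dots,2^h-1$ as the leaves, in order, of a complete binary tree. The \textit{class} of an edge between two leaves is their nearest common ancestor. The \textit{path edges} $\{x,x+1\}$ include exactly one edge of each class. Let $T$ be the largest integer such that
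\[(d+2)^{4T+1}\le h/64,\qquad\text{where }d=120cT.\]
Then $T=\Theta(\log h/\log\log h)$. The distance between two edges is the least distance between their endpoints.

\begin{lemma}\label{lem:graph}
There is a graph $G_0$ on the leaves that consists of the path edges and at least $30cT\cdot2^h$ \emph{extra} edges, such that each extra edge is at distance greater than $4T$ from all other edges of its class.
\end{lemma}
\begin{proof}
Consider the pairs of leaves that differ in exactly one bit, where that bit is among the $h/2$ most significant. Add each such pair to the path edges independently with probability $p=2d/h$. The expected number of added edges is $d2^{h-1}$, and they belong to fewer than $2^{h/2}$ classes. The expected number of trails (walks without repeated edges) of length $i$ from a given vertex is at most $(d+2)^i$.

Condition on the presence of an added edge $e$. Suppose that another added edge $f$ of its class is within distance $4T$. Then a trail of length at most $4T$ that avoids $e$ and $f$ leads from an endpoint of $e$ to an endpoint of $f$. The end of the trail determines $f$, because $f$ flips the same bit as $e$. This event therefore has probability at most
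\[2p\sum_{i=0}^{4T}(d+2)^i\le\frac{8(d+2)^{4T+1}}{h}\le\frac18.\]
Next, the expected number of added edges within distance $4T$ of a given path edge is at most $4(d+2)^{4T+1}\le h/16$. So the expected number within distance $4T$ of the path edge of their own class is at most $2^{h/2}h/16$.

Delete the added edges of both kinds. Deletions do not decrease distances, and the expected number of survivors is at least $\frac78d2^{h-1}-2^{h/2}h/16\ge d2^{h-2}=30cT\cdot2^h$.
\end{proof}

\begin{theorem}\label{thm:comp}
For infinitely many $n$, there is an $n$-node network with a node adjacent to all others on which every comparison-based algorithm that computes the MST with probability at least $2/3$ needs $\Omega(\log\log n/\log\log\log n)$ rounds.
\end{theorem}
\begin{proof}
Add to $G_0$ a node $z$ adjacent to all leaves, so that $n=2^h+1$. We show that $T$ rounds do not suffice. Order the classes in a fixed way, with descendants before ancestors, and order the edges within each class uniformly at random. Let the weights increase along this order, and put the edges at $z$ last, in a fixed order. Kruskal's algorithm shows that the MST contains exactly one edge of each class, namely the lightest. It is enough to show that every deterministic $T$-round algorithm errs with probability more than $1/3$ on this distribution.

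Call an edge \textit{examined} if its token is ever compared with the token of another edge of its class. At most $cT2^h$ tokens of edges of $G_0$ ever reach $z$. Let $e$ be an examined extra edge whose token never reaches $z$. It is compared with an edge $f$ of its class at a node $x$ within distance $T$ of $e$ in $G_0$. By Lemma \ref{lem:graph}, that copy of the token of $f$ must have passed through $z$. On its last departure from $z$ it went to a node within distance $T$ of $x$, and hence within distance $2T$ of $e$. Charge $e$ to this transmission of a token.

Two edges charged to the same transmission would have the same class and be within distance $4T$, which is impossible. Since $z$ transmits at most $cT2^h$ tokens, at most $2cT2^h$ extra edges are examined in all.

The examined extra edges and the path edges together number at most $3cT2^h$, which is at most a tenth of the edges of $G_0$. So in some class, of size $\sigma$, at least $0.9\sigma$ edges are unexamined extra edges. This class also contains a path edge, so $\sigma\ge10$.

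Condition on the outcomes of all comparisons. They determine the output and such a class. The order within the class is uniform among the orders consistent with these outcomes. An unexamined edge is unconstrained, so it is the lightest with probability exactly $1/\sigma$. A correct output contains exactly one edge of the class, so the output is wrong with probability at least $(0.9\sigma-1)/\sigma\ge0.8$.
\end{proof}

\section{Concluding Remarks}

Under the 1-vs-2 cycles conjecture, Theorem \ref{thm:main} is optimal for $\Delta=\Theta(n^\delta)$ with any constant $\delta\in[1/2,1)$. We have no lower bound for general algorithms when $\Delta=n^{1-o(1)}$. In particular, Theorem \ref{thm:comp} does not apply to our algorithm, which does arithmetic on the weights. Can a network with a node adjacent to all others compute its MST in $O(1)$ rounds? By Theorem \ref{thm:comp}, such an algorithm would have to do more with the weights than compare them.

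Our algorithm uses randomness both to collect edges and to filter them. We do not know whether a deterministic algorithm can achieve $\mathrm{poly}(\log\log n)$ rounds, even when $\Delta=n-1$.

\end{document}
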